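# The Optimal Linear Rate of Smoothed First-Order Methods for Dual Principal Component Pursuit

Claude

*Autonomous unpublished manuscript*

## Abstract

Dual Principal Component Pursuit (DPCP) recovers a subspace of codimension $c$ by minimizing a non-smooth function on the Grassmannian. Zhu et al. proved that a well-initialized Riemannian subgradient method shrinks its error by a factor $\varepsilon$ in $O(c\chi^2\Delta^{-2}\log(1/\varepsilon))$ iterations. Here $\chi$ is a condition number of the inliers and $\Delta$ is the relative margin by which they dominate the outliers. We consider unit-norm data and methods that query values and gradients of the objective and of its Gaussian smoothings, to arbitrarily fine but finite precision. For $\chi\ge20$, $\Delta\le1/2$ and small $\varepsilon$, their worst-case local complexity over all dimensions is
$$\Theta\big(\chi\,\Delta^{-3/2}\log(1/\varepsilon)\big).$$
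The upper bound holds in every codimension. The lower bound holds for randomized methods, already on hyperplanes, and uses data sets of very large size and dimension. If outliers may have arbitrary lengths, it also holds for deterministic methods that see only exact subgradients.

## 1 Introduction

Fitting a subspace to data with outliers is a basic task in machine learning and computer vision. DPCP [2, 3] does so by minimizing the sum of the distances from the points to the subspace. Although this problem is non-convex and non-smooth, first-order methods solve it at a linear rate from a good initialization [1, 3, 4, 5].

The analysis of Zhu et al. [1] uses three statistics of the data: the least spread of the inliers, their greatest spread, and the largest Riemannian subgradient of the outliers. These imply a Riemannian regularity condition (RRC) with a constant $\alpha$, and a bound $\xi$ on the subgradients. The projected Riemannian subgradient method (RSGM) then halves its error every $O(\xi^2/\alpha^2)$ iterations. The same quadratic dependence on a condition number appears for sharp weakly convex functions [5, 6].

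Existing theory suggests two different limits for this rate. For general sharp convex functions the square is unavoidable; Wang [7] gives exact minimax bounds. For convex sums of norms, smoothing and restarts remove the square [8, 9]. Neither result settles DPCP. The hard functions of [7] do not come from inlier–outlier data, and the convex accelerations do not apply on the Grassmannian. Iteratively reweighted least squares also converges linearly [10], but it solves a weighted eigenvalue problem at each step. We know of no earlier oracle lower bound for DPCP, and of no first-order guarantee with subquadratic dependence on $\xi/\alpha$.

We show that the answer lies strictly between these two candidates. The contributions are as follows.

- Theorem 1 gives a method with complexity $O(\chi\Delta^{-3/2}\log(1/\varepsilon))$ for unit-norm data in any codimension, from an initialization within $\frac1{20}\sqrt{\Delta/\chi}$ of the solution. It uses the statistics of [1], and each iteration takes the same products with the data matrix as RSGM.
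- Theorem 2 gives a matching lower bound for randomized methods with a finite-precision smoothed oracle, when $\chi\ge20$ and $\Delta\le1/2$. For hyperplanes with bounded $\chi$ we have $\xi/\alpha\asymp1/\Delta$, so the optimal exponent of $\xi/\alpha$ in this model is $3/2$.
- Theorem 3 proves the same lower bound for deterministic methods that use only the exact subgradients of [1], with outliers of arbitrary lengths.

## 2 Background and Notation

The data $\tilde x_i\in\mathbb R^D$ consist of $N$ inliers $x_i$ and $M$ outliers $o_j$. The inliers are the columns of $X$ and span a subspace $\mathcal S$ of dimension $d=D-c$. All points have unit norm, except in Theorem 3. DPCP minimizes
$$f(B)=\sum_i\|B^\top\tilde x_i\|\quad\text{over}\quad B\in\mathbb R^{D\times c},\ B^\top B=I.$$
We write $\|\cdot\|$ for the Euclidean or Frobenius norm and $\|\cdot\|_2$ for the spectral norm. We set $\operatorname{sign}(v)=v/\|v\|$ and $\operatorname{sign}(0)=0$. The projectors onto a subspace $V$ and its complement are $\Pi_V$ and $\Pi_V^\perp$. If $\phi_i$ are the principal angles between $B$ and $\mathcal S^\perp$, then $\operatorname{dist}^2(B,\mathcal S^\perp)=2\sum_i(1-\cos\phi_i)$.

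Following [1], let
$$Nc_{X,\min}=\min_{b\in\mathcal S,\ \|b\|=1}\|X^\top b\|_1,\qquad M\eta_O=\sup_B\Big\|(I-BB^\top)\sum_jo_j\operatorname{sign}(o_j^\top B)\Big\|.$$

**Definition 1.** Let $a>0$, $\chi\ge1$ and $0<\Delta\le1$. A data set is *$(a,\chi,\Delta)$-regular* if
$$Nc_{X,\min}\ge a,\qquad\sqrt N\|X\|_2\le\chi a,\qquad M\eta_O\le(1-\Delta)a.\tag{1}$$

By [1, Theorem 2], such data satisfy the RRC within distance $\sqrt\Delta$ of $\mathcal S^\perp$, with $\alpha=a\Delta/\sqrt{8c}$ and $\xi=2\chi a$. This gives the RSGM bound quoted in the abstract.

For $\mu\ge0$ and a standard Gaussian $g\in\mathbb R^c$, define $\psi_\mu(v)=\mathbb E\|v+\mu g/\sqrt c\|$ and
$$f_\mu(B)=\sum_i\psi_\mu(B^\top\tilde x_i),\qquad\mathcal G_\mu(B)=(I-BB^\top)\sum_i\tilde x_i\nabla\psi_\mu(B^\top\tilde x_i)^\top .$$
We use the convention $\nabla\psi_0=\operatorname{sign}$. Thus $f_0=f$, and $\mathcal G_0$ is the subgradient used by RSGM.

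**Definition 2.** A *smoothed first-order method* is given $D,c,N,M,a,\chi,\Delta$, a point $B_0$, and a bound $r\ge\operatorname{dist}(B_0,\mathcal S^\perp)$. It makes adaptive, possibly random, queries $(B,\mu)$. An oracle of *precision* $\tau$ returns $f_\mu(B)$ and $\mathcal G_\mu(B)$, each with an arbitrary error of norm at most $\tau a$.

Queries may lie anywhere on the Grassmannian, and computation between queries is unrestricted.

## 3 Smoothed Accelerated Method

We first show that smoothing respects the bound on the outliers (§3.1). We then state the method (§3.2) and its rate (§3.3). All proofs are in the supplementary material.

### 3.1 Gaussian Smoothing

Condition (1) controls the outliers only for the unsmoothed loss. Gaussian smoothing inherits this control because it is a weighted average over rotations.

**Lemma 1.** *Let $\mu>0$.*

(i) *We have $\|v\|\le\psi_\mu(v)\le\|v\|+\mu$, $\ \|\nabla\psi_\mu(v)\|\le1$, and $0\preceq\nabla^2\psi_\mu(v)\preceq I/\max\{\mu,\|v\|\}$.*

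(ii) *The outliers' contribution to $\mathcal G_\mu(B)$ has norm at most $M\eta_O\sqrt{1+D\mu^2/c}$.*

### 3.2 The Method on the Grassmannian

We work in the chart
$$B(Z)=(B_0+Z)(I+Z^\top Z)^{-1/2},\qquad Z\in\mathcal T=\{Z:B_0^\top Z=0\}.$$
There, up to a small distortion, the inliers give the gradient of a convex function and the outliers act as an error.

---

**Algorithm 1** Smoothed Accelerated Method

**Initialization:** $\hat Z=0$, $R=2r$, $m=\lceil4\chi/\sqrt\Delta\rceil$. Repeat the following epoch.

1. Set $Z_0=\bar Z_0=\hat Z$ and
$$\mu=\frac{a\Delta R}{16N},\quad\Lambda=\frac{16\chi^2a}{\Delta R},\quad\rho=\frac{4a}R,\quad\omega_k=\frac k{2\Lambda},\quad\Omega_k=\sum_{i=1}^k\omega_i.$$
2. For $k=1,\dots,m$:
   - set $Y_k=(\Omega_{k-1}\bar Z_{k-1}+\omega_kZ_{k-1})/\Omega_k$;
   - query $\mathcal G_\mu(B(Y_k))$ and let $G_k$ be the projection of the answer onto $\mathcal T$;
   - let $Z_k$ be the projection of $\hat Z-(1+\rho\Omega_k)^{-1}\sum_{i\le k}\omega_iG_i$ onto $\{Z\in\mathcal T:\|Z-\hat Z\|\le R\}$;
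   - set $\bar Z_k=(\Omega_{k-1}\bar Z_{k-1}+\omega_kZ_k)/\Omega_k$.
3. Set $\hat Z\leftarrow Z_m$ and $R\leftarrow R\sqrt{1-\Delta/64}$.

---

An epoch is accelerated dual averaging [11] with a proximal term. Accelerated inner solvers for smoothed non-convex problems appear in [12], and acceleration with bounded gradient errors appears in [13]. The difficulty here is that the error is a fraction $1-\Delta$ of the sharpness of the inliers. The analysis therefore cannot lose even a constant factor on it.

### 3.3 Convergence Analysis

**Theorem 1.** *Suppose the data are unit-norm and $(a,\chi,\Delta)$-regular, $r\le\frac1{20}\sqrt{\Delta/\chi}$, and $\tau\le\Delta/8$. After $j$ epochs, each making $\lceil4\chi/\sqrt\Delta\rceil$ queries, Algorithm 1 satisfies*
$$\operatorname{dist}(B(\hat Z),\mathcal S^\perp)\le3r\,e^{-j\Delta/128}.$$

The required initialization is closer than that of [1]. From distance $\sqrt\Delta$, RSGM reaches it in $O(c\chi^2\Delta^{-2}\log(2\chi))$ exact subgradient steps. This cost is independent of the target accuracy.

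## 4 Lower Bounds

### 4.1 Optimality of the Rate

**Theorem 2.** *There is an absolute constant $C$ with the following property. Let $\chi\ge20$, $0<\Delta\le1/2$, $0<r\le1$, $\tau>0$ and $K\ge1$, and take $c=1$. There are $D,N,M,a$ and $B_0$ such that every smoothed first-order method making $K$ queries has an input on which its output $\hat b$ satisfies*
$$\operatorname{dist}(\hat b,\mathcal S^\perp)\ge\frac r4\exp\big(-CK\Delta^{3/2}/\chi\big)\tag{2}$$
*with probability at least $0.9$. The input consists of unit-norm $(a,\chi,\Delta)$-regular data with $\operatorname{dist}(B_0,\mathcal S^\perp)\le r$ and an oracle of precision $\tau$.*

Combining the two theorems determines the complexity up to absolute constants.

**Corollary 1.** *Let $\chi\ge20$, $\Delta\le1/2$, $r\le\frac1{20}\sqrt{\Delta/\chi}$, $0<\tau\le\Delta/8$ and $\varepsilon\le1/16$. Over unit-norm regular data of all sizes and dimensions, the number of queries needed to reach distance $\varepsilon r$ with probability $1/2$ is $\Theta(\chi\Delta^{-3/2}\log(1/\varepsilon))$.*

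For the oracle of [1], the allowance for error can be removed.

**Theorem 3.** *Let $\chi,\Delta,r,K$ be as in Theorem 2. Consider a deterministic method that is not told $M$ and receives only $K$ exact subgradients $\mathcal G_0(b)$. Then (2) holds on some $(a,\chi,\Delta)$-regular data set with $c=1$ and $\operatorname{dist}(B_0,\mathcal S^\perp)\le r$, whose outliers need not have unit norm.*

### 4.2 Construction of the Inliers

For a random vector $\zeta\in\mathbb R^T$ and an independent standard normal $g$, put
$$F_\zeta(x,s)=\sqrt{\tfrac\pi2}\,\mathbb E|\zeta^\top x+sg|,\qquad\nabla_xF_\zeta=\sqrt{\tfrac\pi2}\,\mathbb E[\operatorname{sign}(\zeta^\top x+sg)\,\zeta].$$
If $\zeta\sim\mathcal N(0,\Sigma)$, then $F_\zeta=\sqrt{x^\top\Sigma x+s^2}$. The variable $s$ will account for both smoothing and extra dimensions.

We use two populations of inliers. The outliers will cancel everything the first reveals about the solution. The second reveals only one step of a chain per query.

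**Proposition 1.** *Let $\chi\ge20$, $\Delta\le1/2$ and $K\ge1$. There are a unit vector $u\in\mathbb R^T$, subspaces $V_0\subsetneq\dots\subsetneq V_K$ spanned by initial segments of the coordinates, and random vectors $\zeta_0,\zeta_1$ such that $F_i=F_{\zeta_i}$ satisfy the following.*

(a) *$F_0+F_1\ge\|(x,s)\|$ and $\mathbb E\zeta_i\zeta_i^\top\preceq(\chi/5)^2I$.*

(b) *$F_0$ is $C^1$ away from the origin. If $k<K$, $x\in V_k+\mathbb Ru$ and $(x,s)\ne0$, then*
$$\|\Pi_{V_k}^\perp\nabla_xF_0(x,s)\|\le1-\tfrac32\Delta,\qquad\nabla_xF_1(x,s)\in V_{k+1}.$$

(c) *$\|\Pi_{V_K}^\perp u\|\ge\frac12\exp(-CK\Delta^{3/2}/\chi)$ for an absolute constant $C$.*

The new ingredient is $\zeta_0$. It is a Gaussian vector whose fluctuations within each block of coordinates are damped on a slab of width about $\sqrt\Delta$. Damping only on the slab gains a margin of order $\Delta$ in (b), while costing so little in (a) that a weak chain repairs the loss. This allows about $\chi/\sqrt\Delta$ links per block, and about $1/\Delta$ blocks must be traversed to halve the error.

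Tridiagonal chains go back to [14, 15], and chains nested within chains are used in [16]. We also use the random rotation argument of [17] and Gaussian padding as in [18].

### 4.3 Construction of the Outliers

Uniformly distributed outliers add a constant to the objective on the sphere. Against such a background, outliers can imitate any smooth even function. The next lemma is a Gaussian form of the classical density of generalized zonoids [19].

**Lemma 2.** *Let $\Phi(q,s)$ be smooth on $\mathbb R^n\times\mathbb R$, even in $q$ and even in $s$. For every $\delta>0$ there is a bounded function $w>0$ on $\mathbb R^n$ such that*
$$O_w(q,s)=\sqrt{\tfrac\pi2}\,\mathbb E\big[w(\Gamma)\,|\Gamma^\top q+sg|\big],\qquad\Gamma\sim\mathcal N(0,I_n),$$
*has spherical gradient within $\delta$ of that of $\Phi$ everywhere on the unit sphere.*

## 5 Conclusion and Discussion

Under the data conditions of [1] and in the range of Corollary 1, the local complexity of smoothed first-order methods for DPCP is $\Theta(\chi\Delta^{-3/2}\log(1/\varepsilon))$. Three questions remain.

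**Unsmoothed queries.** For hyperplanes with only $\mu=0$ allowed, these results and [1] place the cost of a constant-factor reduction between $\chi\Delta^{-3/2}$ and $\chi^2\Delta^{-2}$.

**Size of the hard instances.** We give no polynomial bound on $D$, $N$ or $M$. The lower bounds also do not constrain methods that access the data in other ways, such as [10].

**Fixed higher codimension.** Our hard instances are hyperplanes. A better rate may be possible for each fixed $c\ge2$.

---

# Supplementary Material

## A Proof of Lemma 1

**(i)** The bounds on $\psi_\mu$ and its gradient follow from Jensen's inequality and the triangle inequality. For the Hessian, write $\|v\|=\sqrt{\pi/2}\,\mathbb E|z^\top v|$ with $z\sim\mathcal N(0,I_c)$, and put $\sigma=\mu\|z\|/\sqrt c$. Then
$$0\preceq\nabla^2\psi_\mu(v)=\mathbb E\big[zz^\top\sigma^{-1}e^{-(z^\top v)^2/2\sigma^2}\big]\preceq\frac{\mathbb E\|z\|}{\mu\sqrt c}I\preceq\frac I\mu .$$
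Write $\psi_\mu(v)=\varphi(\|v\|)$. The formula shows that $\varphi''$ is nonincreasing on $[0,\infty)$. Since $\varphi'(0)=0$, the radial and tangential eigenvalues satisfy $\varphi''(t)\le\varphi'(t)/t\le1/t$.

**(ii)** We use the skew-product decomposition [20]. Brownian motion in $\mathbb R^D$, $D\ge2$, started at a unit vector $o$, has the form $\lambda_t\Theta(\int_0^t\lambda_s^{-2}ds)$. Here $\lambda$ is a Bessel process started at $1$, and $\Theta$ is an independent spherical Brownian motion started at $o$.

The spherical Laplacian is $\sum_{i<j}(x_i\partial_j-x_j\partial_i)^2$, so $\Theta$ can be realized as a Brownian motion on $SO(D)$ applied to $o$. Hence there is a random pair $(\lambda,Q)\in(0,\infty)\times SO(D)$ such that, for every unit $o$, the vector $\lambda Qo$ has the law of $y=o+\mu\Gamma/\sqrt c$, where $\Gamma\sim\mathcal N(0,I_D)$. In particular, $\mathbb E\lambda\le\sqrt{1+D\mu^2/c}$.

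The centered vector $(I-BB^\top)\Gamma$ is independent of $B^\top\Gamma$, so
$$(I-BB^\top)\,o\,\nabla\psi_\mu(B^\top o)^\top=\mathbb E\big[(I-BB^\top)\,y\operatorname{sign}(y^\top B)\big].$$
Summing over the outliers gives $\mathcal G_\mu^{\rm out}(B)=\mathbb E[\lambda Q\,\mathcal G_0^{\rm out}(Q^\top B)]$, which proves the bound. ∎

## B Proof of Theorem 1

Let $Z^\star\in\mathcal T$ satisfy $\operatorname{Span}(B_0+Z^\star)=\mathcal S^\perp$. Its singular values are the tangents of the principal angles between $B_0$ and $\mathcal S^\perp$. These angles have cosines at least $1-r^2/2$, so $\|Z^\star\|\le2r$.

We show that every epoch preserves the inequality $\|\hat Z-Z^\star\|\le R$. This suffices, because
$$\operatorname{dist}(B(Z),\mathcal S^\perp)\le\sqrt2\,\|\Pi_{\mathcal S}B(Z)\|\le\sqrt2\,\|Z-Z^\star\|.$$
Fix an epoch that starts with the inequality. All its iterates satisfy $\|Z-Z^\star\|\le4r$ and $\|Z\|\le6r$.

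**The inlier function.** On $\mathcal T$ define
$$F(Z)=\sum_{i=1}^N\psi_\mu(v_i),\qquad v_i=(B_0+Z)^\top x_i=(Z-Z^\star)^\top x_i.$$
By Lemma 1, $F$ is convex, its gradient has Lipschitz constant at most $\|X\|_2^2/\mu\le\Lambda$, and $F(Z^\star)\le N\mu$.

For $E\in\mathcal T$ with columns $E_l$, the triangle inequality in $\mathbb R^c$ gives
$$\sum_i\|E^\top x_i\|\ge\Big(\sum_l\|X^\top E_l\|_1^2\Big)^{1/2}\ge a\|\Pi_{\mathcal S}E\|\ge a(1-r^2/2)\|E\|.$$
Consequently
$$F(Z)\ge a_1\|Z-Z^\star\|,\qquad a_1=a(1-\Delta/8).\tag{3}$$

**The gradient error.** Put $A=(I+Z^\top Z)^{-1/2}$ and $B=B(Z)$, so that $B^\top x_i=Av_i$. Let $H$ and $H_0$ have rows $\nabla\psi_\mu(Av_i)^\top$ and $\nabla\psi_\mu(v_i)^\top$.

The segment from $v_i$ to $Av_i$ has length at most $(1-\lambda_{\min}(A))\|v_i\|$. Its points have norm at least $\lambda_{\min}(A)\|v_i\|$. By Lemma 1(i), each row of $H-H_0$ therefore has norm at most $\lambda_{\min}(A)^{-1}-1\le\|Z\|^2/2$.

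After projection onto $\mathcal T$, the inlier part of $\mathcal G_\mu(B)$ differs from $\nabla F(Z)$ by
$$(I-B_0B_0^\top)X(H-H_0)-ZA^2(Z-Z^\star)^\top XH.$$
The norm of this difference is at most
$$\chi a\big(\tfrac12\|Z\|^2+\|Z\|\|Z-Z^\star\|\big)\le42\chi ar^2\le a\Delta/8.$$

Averaging over unit $b\in\mathcal S$ shows that $a\le N/\sqrt d$. Also $D\le2cd$, so $D\mu^2/c\le\Delta^2R^2/128$. By Lemma 1(ii), the outliers contribute at most $a(1-\Delta)+a\Delta/8$. Adding the oracle error,
$$\|G_k-\nabla F(Y_k)\|\le\eta_1:=a(1-5\Delta/8),\qquad a_1-\eta_1=a\Delta/2.\tag{4}$$

**One epoch.** The point $Z_k$ minimizes
$$\Psi_k(Z)=\sum_{i\le k}\omega_i\langle G_i,Z-Z^\star\rangle+\frac{1+\rho\Omega_k}2\|Z-\hat Z\|^2$$
over a ball that contains $Z^\star$. Strong convexity of $\Psi_{k-1}$ gives
$$\Psi_k(Z_k)\ge\Psi_{k-1}(Z_{k-1})+\tfrac12\|Z_k-Z_{k-1}\|^2+\omega_k\big(\langle G_k,Z_k-Z^\star\rangle+\tfrac\rho2\|Z_k-\hat Z\|^2\big).$$
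We have $\bar Z_k-Y_k=(\omega_k/\Omega_k)(Z_k-Z_{k-1})$ and $\Lambda\omega_k^2\le\Omega_k$. Smoothness and convexity of $F$ then give
$$\Omega_kF(\bar Z_k)\le\Omega_{k-1}F(\bar Z_{k-1})+\omega_k\big(F(Z^\star)+\langle\nabla F(Y_k),Z_k-Z^\star\rangle\big)+\tfrac12\|Z_k-Z_{k-1}\|^2 .$$
Summing both inequalities and using (4),
$$\Omega_m\big(F(\bar Z_m)-F(Z^\star)\big)\le\Psi_m(Z_m)+\sum_k\omega_k\big(\eta_1\|Z_k-Z^\star\|-\tfrac\rho2\|Z_k-\hat Z\|^2\big).\tag{5}$$

Let $e_0=\|\hat Z-Z^\star\|$ and $e_1=\|Z_m-Z^\star\|$. Comparing $Z_m$ with $Z^\star$ and using strong convexity gives $\Psi_m(Z_m)\le\frac12(1+\rho\Omega_m)(e_0^2-e_1^2)$.

The weighted mean of $Z_1,\dots,Z_m$ is $\bar Z_m$. Put
$$h=\|\bar Z_m-Z^\star\|,\qquad v=\frac1{\Omega_m}\sum_k\omega_k\|Z_k-\bar Z_m\|^2,\qquad\theta=\frac{\rho\Omega_m}{1+\rho\Omega_m}.$$
The choice of $m$ gives $\rho\Omega_m\ge1$, so $1/2\le\theta<1$. The weighted mean of $\|Z_k-Z^\star\|$ is at most $\sqrt{h^2+v}$. That of $\|Z_k-\hat Z\|^2$ equals $v+\|\bar Z_m-\hat Z\|^2$. Thus (3) and (5) yield
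$$e_1^2\le e_0^2+\theta\Big[\frac{\Delta R^2}{32}+\frac R{2a}\big(\eta_1\sqrt{h^2+v}-a_1h\big)-v-\|\bar Z_m-\hat Z\|^2\Big].$$

If $h\ge R/4$, then $\sqrt{h^2+v}\le h+2v/R$. The bracket is at most $\Delta R^2/32-\Delta R^2/16$, so $e_1^2\le(1-\Delta/64)R^2$.

If $h<R/4$, use $\sqrt{h^2+v}\le h+\sqrt v$ and $R\sqrt v/2-v\le R^2/16$. Also $\|\bar Z_m-\hat Z\|\ge(e_0-R/4)_+$, and $e_0^2-\theta(e_0-R/4)_+^2$ increases with $e_0$. Hence
$$e_1^2\le R^2+\theta R^2\big(\tfrac1{32}+\tfrac1{16}-\tfrac9{16}\big)\le(1-\Delta/64)R^2.\qquad∎$$

## C Proof of Proposition 1

### C.1 A damped Gaussian vector

Fix $0<\ell\le1$ and a positive multiple $n$ of $3$. Divide $\mathbb R^T$ into $t_*$ consecutive blocks of $n$ coordinates, followed by one last coordinate. Let $z_t$ be the unit vector that is constant and positive on block $t$ and zero elsewhere. Let $P_t$ project onto the zero-sum vectors supported on block $t$, and put $P=\sum_tP_t$.

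Let $u_{t_*}$ be the last coordinate vector, and define the unit vectors
$$u_{t-1}=\frac{u_t+\ell z_t}{\sqrt{1+\ell^2}},\qquad u=u_0.$$
On block $t$ and beyond, $u$ equals $(1+\ell^2)^{-t/2}(\ell z_t+u_t)$. Note that $Pu_t=0$ for all $t$.

For $\Gamma\sim\mathcal N(0,I_T)$, put $\gamma_t=\Gamma^\top u_t$ and
$$\zeta_0=\Gamma-\frac12\sum_{t=1}^{t_*}\mathbf 1\{|\gamma_t|\le\ell\}\,P_t\Gamma .\tag{6}$$

Given $(I-P)\Gamma$, the variable $\zeta_0^\top x+sg$ is Gaussian. It has the same conditional mean as $\Gamma^\top x+sg$, and between one quarter and all of its conditional variance. Therefore $\mathbb E\zeta_0\zeta_0^\top\preceq I$ and $F_0(x,s)\le\|(x,s)\|$. The variable has no atom when $(x,s)\ne0$, so $F_0$ is $C^1$ away from the origin.

**Lemma 3.** $F_0(x,s)\ge\|(x,s)\|-\frac\ell2\|Px\|$.

*Proof.* The case $Px=0$ is immediate. Otherwise let $Y=\Gamma^\top x+sg$. Testing against $\operatorname{sign}(Y)$ gives
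$$F_0(x,s)\ge\|(x,s)\|-\frac12\sqrt{\frac\pi2}\sum_t\mathbb E\big[\mathbf 1\{|\gamma_t|\le\ell\}\operatorname{sign}(Y)\,\Gamma^\top P_tx\big].$$
Given $\gamma_t$, the variable $\Gamma^\top P_tx$ is centered and has covariance $\|P_tx\|^2$ with $Y$. The conditional variance of $Y$ is at least $\|Px\|^2$. Gaussian integration by parts gives
$$\mathbb E[\operatorname{sign}(Y)\,\Gamma^\top P_tx\mid\gamma_t]\le\sqrt{2/\pi}\,\|P_tx\|^2/\|Px\|.$$
Now use $\mathbb P(|\gamma_t|\le\ell)\le\ell$ and sum over $t$. ∎

A *stage* is the span of all blocks before some block $t$, together with the first $j$ coordinates of block $t$, where $n/3\le j<2n/3$.

**Lemma 4.** *There is an absolute constant $\kappa_0>0$ such that, for every stage $V$ and every nonzero $(x,s)$ with $x\in V+\mathbb Ru$,*
$$\|\Pi_V^\perp\nabla_xF_0(x,s)\|\le1-\kappa_0\ell^2 .$$

*Proof.* Write $x=x_-+x_t+\beta u_t$, with $x_-$ supported before block $t$ and $x_t$ on block $t$. The vector $x_t$ agrees with $\beta\ell z_t$ on at least $n/3$ coordinates, so $\|x_t\|\ge|\beta|\ell/\sqrt3$.

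Let $S=\operatorname{sign}(\zeta_0^\top x+sg)$ and $v=\nabla_xF_0=\sqrt{\pi/2}\,\mathbb E[S\zeta_0]$. Then $\|v\|\le1$, because $F_0\le\|\cdot\|$.

The sign $S$ depends on the coordinates of $\Gamma$ beyond block $t$ only through $\gamma_t$. For $t'>t$, the centered vector $P_{t'}\Gamma$ is independent of $(S,\gamma_{t'})$. It follows that
$$\Pi_V^\perp v=v_0u_t+v_t,\qquad v_0=\sqrt{\pi/2}\,\mathbb E[S\gamma_t],$$
where $v_t$ is supported on the last $n-j$ coordinates of block $t$.

*Step 1: $|v_0|\le1-\kappa_1\ell^2$ for an absolute $\kappa_1\in(0,1)$.* On the event $\ell<\gamma_t<2\ell$, block $t$ is undamped. There
$$\zeta_0^\top x+sg=\beta\gamma_t+N_1+N_2,$$
where $N_1=\Gamma^\top(x_t+(I-P)x_-)+sg$ and $N_2=\zeta_0^\top Px_-$.

The variable $N_1$ is centered Gaussian and independent of $\gamma_t$. On this event its standard deviation is at least $\|x_t\|\ge|\beta\gamma_t|/4$. Given $(\gamma_t,N_1)$, the variable $N_2$ is symmetric, as one sees by negating $P_{t'}\Gamma$ for all $t'<t$. So each of $S\le0$ and $S\ge0$ has conditional probability at least $\frac12\mathbb P(g\ge4)$. Hence
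$$1\mp v_0=\sqrt{\pi/2}\,\mathbb E\big[|\gamma_t|\mp S\gamma_t\big]\ge\ell\;\mathbb P(\ell<\gamma_t<2\ell,\ \pm S\le0)\ge\kappa_1\ell^2 .$$

*Step 2.* If $\|v_t\|^2\le\kappa_1\ell^2/2$, then $\|\Pi_V^\perp v\|^2\le1-\kappa_1\ell^2/2$ and we are done.

Otherwise let $h=h_0u_t+h_t$ be the unit vector along $\Pi_V^\perp v$. Then $\|h_t\|^2\ge\kappa_1\ell^2/2$ and
$$\|\Pi_V^\perp v\|=v^\top h\le F_0(h,0).$$
Put $\beta'=z_t^\top h_t$ and $\sigma=\|P_th_t\|$. Since $h_t$ vanishes on at least a third of its block, Cauchy–Schwarz gives $\beta'^2\le\frac23\|h_t\|^2$. Thus $|\beta'|\le\sqrt2\sigma$ and $\sigma^2\ge\kappa_1\ell^2/6$.

The function $\varphi(y)=\mathbb E|y+g|-\mathbb E|y+g/2|$ is continuous and strictly positive. With $Y=h_0\gamma_t+\beta'\Gamma^\top z_t$, definition (6) gives
$$1-F_0(h,0)=\sqrt{\pi/2}\;\mathbb E\big[\mathbf 1\{|\gamma_t|\le\ell\}\,\sigma\varphi(Y/\sigma)\big].$$
Restrict to $|\gamma_t|\le\min\{\ell,\sigma\}$ and $|\Gamma^\top z_t|\le1$, where $|Y|/\sigma\le3$. The right side is then at least an absolute constant times $\sigma\min\{\ell,\sigma\}\ge\kappa_1\ell^2/6$. ∎

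### C.2 Choice of parameters

**The case $\Delta\le2\kappa_0/3$.** Define $\ell$ by $\kappa_0\ell^2=\frac32\Delta$, and take $n=3\lfloor2\chi/(15\ell)\rfloor$. Then $\chi/5\le n\ell\le2\chi/5$. Choose $t_*>3K/n$, and let $V_0,\dots,V_K$ be the first $K+1$ stages.

Let $E$ take differences of adjacent coordinates within each block. Then $Eu=0$ and $\|E\|_2\le2$. The spectrum of the path graph gives
$$\|Ex\|\ge2\sin\big(\tfrac{\pi}{2n}\big)\|Px\|\ge\tfrac2n\|Px\|.$$
Take $\zeta_1\sim\mathcal N(0,(n\ell/4)^2E^\top E)$. Then $F_1\ge\frac\ell2\|Px\|$, so Lemma 3 gives (a).

The vector $\nabla_xF_1$ is a multiple of $E^\top Ex$, and $E^\top E$ is tridiagonal and annihilates $u$. Together with Lemma 4, this gives (b).

Finally, $V_K$ ends in block $t=\lfloor3K/n\rfloor+1$. Therefore
$$\|\Pi_{V_K}^\perp u\|\ge(1+\ell^2)^{-t/2}\ge\tfrac12\exp\Big(-\frac{15K\ell^3}{2\chi}\Big),$$
which is (c).

**The case $2\kappa_0/3<\Delta\le1/2$.** The classical chain suffices. Let $\lambda=1-10/\chi\ge1/2$ and $u\propto(\lambda^i)_{i\le T}$, and let $V_k$ span the first $k$ coordinates. Define $(Ex)_i=(x_i-\lambda x_{i-1})/(1-\lambda)$ with $x_0=0$. Then $\|x\|\le\|Ex\|\le(\chi/5)\|x\|$, the matrix $E^\top E$ is tridiagonal, and $E^\top Eu\in V_1$.

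Take $\zeta_0\sim\mathcal N(0,I/16)$ and $\zeta_1\sim\mathcal N(0,E^\top E)$. Since $\|\nabla_xF_0\|\le1/4$, properties (a) and (b) hold. For large $T$ we have $\|\Pi_{V_K}^\perp u\|\ge\frac12\lambda^K\ge\frac12e^{-20K/\chi}$. This gives (c), because $\Delta$ is bounded below by an absolute constant. ∎

## D Proof of Lemma 2

Approximate $\Phi$ in $C^1$ on the unit ball by a polynomial, and symmetrize it in $q$ and in $s$. On the sphere, substitute $s^2=1-\|q\|^2$. The result is a combination of monomials $q^\beta$ of even total degree.

Let $\mathrm{He}_\beta$ denote the Hermite polynomials. For $(q,s)$ on the sphere and $Y=\Gamma^\top q+sg$, their generating function gives
$$\mathbb E[\mathrm{He}_\beta(\Gamma)\mid Y]=q^\beta\,\mathrm{He}_{|\beta|}(Y).$$
For even $k\ge2$, we have $\mathbb E[\mathrm{He}_k(g)|g|]=\sqrt{2/\pi}\,\mathrm{He}_{k-2}(0)\ne0$. Hence our polynomial equals $O_{w_0}$ on the sphere for some polynomial $w_0$.

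Truncate $w_0$ at a high level to obtain a bounded function $w_1$. By Cauchy–Schwarz, the gradient changes by at most $\sqrt{\pi/2}\,\|w_0-w_1\|_{L^2}$, which can be made arbitrarily small. Finally, add a constant to make $w_1$ positive. This changes $O_{w_1}$ by a constant on the sphere. ∎

## E Proof of Theorem 2

Take the objects of Proposition 1, and fix $0<\delta\le\min\{\Delta/6,\tau/4\}$. Add a coordinate $e_0$. For $q=(q_0,\bar q)\in\mathbb R^{1+T}$, define
$$x(q)=\bar q-q_0ru,\qquad b^\star=\frac{(1,ru)}{\sqrt{1+r^2}},\qquad W_k=\mathbb Re_0\oplus V_k.$$
The initialization is $B_0=e_0$, which is within distance $r$ of $b^\star$. The random vectors $p_i=(-ru^\top\zeta_i,\zeta_i)$ are orthogonal to $b^\star$ and satisfy $p_i^\top q=\zeta_i^\top x(q)$.

### E.1 Outliers that cancel the hidden gradient

Let $\mathbb S$ be the unit sphere in the variables $(q,s)$, and put $\mathbb S_k=\mathbb S\cap(W_k\times\mathbb R)$. Since $u\notin V_K$, the field $v(q,s)=\nabla_xF_0(x(q),s)$ is continuous on $\mathbb S_K$. It is odd in $q$ and even in $s$. Choose a polynomial field $\tilde v$ with the same parities and within $\delta/4$ of $v$ on $\mathbb S_K$.

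For $k<K-1$, let $I_k$ index the coordinates of $V_{k+1}$ outside $V_k$. Let $I_{K-1}$ index all coordinates of $\mathbb R^T$ outside $V_{K-1}$. Take a smooth cutoff $\vartheta$ with values in $[0,1]$, with $\vartheta(0)=1$ and $\vartheta=0$ on $[1,\infty)$. For small $\epsilon>0$, put $\vartheta_k(q)=\vartheta(\|\Pi_{W_k}^\perp q\|^2/\epsilon^2)$ and
$$\Phi(q,s)=-\epsilon^2\sum_{k<K}\vartheta_k(q)\sum_{i\in I_k}\tilde v_i(q,s)\sin(q_i/\epsilon^2).$$
This function is smooth and even in each argument. Uniformly on $\mathbb S$,
$$\nabla\Phi=-\sum_{k<K}\vartheta_k\sum_{i\in I_k}\tilde v_i\cos(q_i/\epsilon^2)\,e_i+O(\epsilon).\tag{7}$$

At a given point, let $k$ be the least index with $\vartheta_k\ne0$; if there is none, the sum in (7) vanishes. The point is within $O(\epsilon)$ of $\mathbb S_k$, and the sum has norm at most $\|\Pi_{V_k}^\perp\tilde v\|$. By Proposition 1(b),
$$\|\nabla\Phi\|\le1-\tfrac32\Delta+\delta/4+O(\epsilon).$$
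On $\mathbb S_k$ itself, the cutoffs and cosines attached to the coordinates outside $W_k$ all equal $1$. Those coordinate directions are tangent to $\mathbb S$ there.

Take $\epsilon$ small and apply Lemma 2 with accuracy $\delta/4$. We obtain a bounded $w>0$ with two properties:

- **(O1)** The spherical gradient of $O_w$ has norm at most $1-\frac32\Delta+\delta$ on $\mathbb S$.
- **(O2)** For $k<K$, we have $\|\Pi_{W_k}^\perp\nabla_q[F_0(x(q),s)+O_w(q,s)]\|\le\delta$ on $\mathbb S_k$.

### E.2 The population oracle

Let $\nu$ be the sum of the laws of $p_0$ and $p_1$ and the measure $w\,d\mathcal N(0,I_{1+T})$. Put
$$H(q,s)=\sqrt{\tfrac\pi2}\int\mathbb E|p^\top q+sg|\,d\nu(p)=F_0(x(q),s)+F_1(x(q),s)+O_w(q,s).$$
Its gradient is bounded and homogeneous of degree zero. For $s>0$, with $t=p^\top q/s$,
$$\nabla^2H=\frac1s\int e^{-t^2/2}(p,-t)(p,-t)^\top d\nu,\qquad\text{so}\qquad\|\nabla^2H\|_2\le C_\nu/s.\tag{8}$$

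Pad $p$ to $y=(p,\Gamma')\in\mathbb R^D$ with independent standard Gaussian coordinates. For a unit vector $b=(q,b')$ and $\sigma\ge0$, let $s^2=\|b'\|^2+\sigma^2$. Then
$$J(b,\sigma):=\sqrt{\tfrac\pi2}\int\mathbb E[\psi_\sigma'(y^\top b)\,y]\,d\nu=\big(\nabla_qH(q,s),\ \partial_sH(q,s)\,b'/s\big).$$
The last component is read as zero when $s=0$.

Given $k$, write $b_\parallel=\Pi_{W_k}b$, $b_\perp=b-b_\parallel$ and $\bar s^2=\|b_\perp\|^2+\sigma^2$. For $k<K$ define, with the same convention,
$$J_k(b,\sigma)=\Pi_{W_{k+1}}\nabla_qH(b_\parallel,\bar s)+\partial_sH(b_\parallel,\bar s)\,b_\perp/\bar s .$$
By (O2) and Proposition 1(b), the projection onto $W_{k+1}$ discards a vector of norm at most $\delta$.

Call $b$ *$k$-typical* if the part of $b_\perp$ in $\mathbb R^{1+T}$ has norm at most $\epsilon'\|b_\perp\|$. For such $b$,
$$\|(q,s)-(b_\parallel,\bar s)\|\le2\epsilon'\bar s,\qquad\|b'/s-b_\perp/\bar s\|=O(\epsilon').$$
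By (8), we can fix $\epsilon'\le1/2$, independently of $D$, so that
$$\|J(b,\sigma)-J_k(b,\sigma)\|\le2\delta\quad\text{for all $k$-typical $b$ and all }\sigma\ge0.\tag{9}$$

### E.3 A finite unit-norm data set

Draw $N/2$ padded vectors $y$ from each inlier law, and $M=\lfloor N\,\mathbb Ew(\Gamma)/2\rfloor$ from the normalized outlier law. Let $\tilde x=y/\|y\|$, and put
$$a_0=\frac N{\sqrt{2\pi D}},\qquad\hat J(b,\mu)=\sum_i\psi_\mu'(\tilde x_i^\top b)\,\tilde x_i.$$
We claim that for all large $D$, and then all large even $N$, with high probability
$$\sup_{b,\mu}\big\|\hat J(b,\mu)/a_0-J(b,\mu\sqrt D)\big\|\le\delta.\tag{10}$$
The same bound holds for the inlier and outlier parts separately.

To see this, write $\sqrt D\tilde x=\lambda y$ with $\lambda=\sqrt D/\|y\|$. Lemma 1(i) gives $|\lambda\psi_\sigma'(\lambda t)-\psi_\sigma'(t)|\le2|\lambda-1|$, and this is immediate for $\sigma=0$. As $D\to\infty$, we have $\lambda\to1$ in $L^2$, since $\lambda\to1$ in probability and its fourth moment stays bounded. The second moments of $y$ in unit directions also stay bounded. By Cauchy–Schwarz, normalization therefore changes the population field by $o(1)$, uniformly in $b$ and $\sigma$.

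For fixed $D$, the Vapnik–Chervonenkis uniform law of large numbers applies to the functions $\tilde x\mapsto\operatorname{sign}(\tilde x^\top b+t)\tilde x$. Averaging over $t=\mu g$ proves (10).

Fix a sample satisfying these bounds and set $a=(1-\delta)a_0$. The inliers lie in $\mathcal S=(b^\star)^\perp$. For unit $b=(q,b')\in\mathcal S$ we have $\|x(q)\|\ge\|q\|$. Proposition 1(a) and (10) thus give $Nc_{X,\min}\ge a$. In particular, the inliers span $\mathcal S$. Likewise, (O1) and (10) give
$$M\eta_O\le(1-\tfrac32\Delta+2\delta)a_0\le(1-\Delta)a.\tag{11}$$

Finally, $\lambda^2\le D/\|\Gamma'\|^2$ and $\mathbb Ep_ip_i^\top\preceq2(\chi/5)^2I$. So each inlier law satisfies
$$\mathbb E[\lambda^2yy^\top]\preceq\frac{2D}{D-T-3}(\chi/5)^2I.$$
For large $D$ and $N$ we may therefore also assume that $D\|X\|_2^2/N\le3(\chi/5)^2$. Then $\sqrt N\|X\|_2\le\sqrt{6\pi}\,\chi a_0/5\le\chi a$. The data are $(a,\chi,\Delta)$-regular.

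### E.4 Random rotation

Both oracle outputs are determined by $\hat J$:
$$\mathcal G_\mu(b)=(I-bb^\top)\hat J(b,\mu),\qquad f_\mu(b)=(N+M)\psi_\mu(0)+\int_0^1b^\top\hat J(b,\mu/t)\,dt.$$
Define the *$k$-th simulated answer* by replacing $\hat J(b,\mu)$ with $a_0J_k(b,\mu\sqrt D)$ in these formulas. By (9) and (10), its error at a $k$-typical point is at most $3\delta a_0\le\tau a$.

Rotate the data by a Haar-random orthogonal matrix $U$ that fixes $e_0$. Answer the queries $b_0,\dots,b_{K-1}$ with the rotated simulated answers, and call the output $b_K$.

The vector $UJ_k(U^\top b_k,\sigma)$ depends on $U$ only through its restriction to $W_{k+1}$. By induction, $b_k$ depends only on the method's random choices and the restriction of $U$ to $W_k$. Given these, $\Pi_{W_k}^\perp U^\top b_k$ is zero or has a uniformly random direction in $W_k^\perp$. By Markov's inequality, $U^\top b_k$ fails to be $k$-typical with probability at most $T/(\epsilon'^2(D-T-1))$.

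For large $D$, all $K+1$ points are therefore typical with probability at least $0.9$. By averaging, this holds for some fixed $U$, with the probability taken over the method's choices alone. For that $U$, use the oracle that gives the simulated answer at typical queries and the exact answer otherwise. It has precision $\tau$.

On the typical event, let $t=\|\Pi_{W_K}^\perp b^\star\|$. Cauchy–Schwarz gives $\langle U^\top b_K,b^\star\rangle^2\le1-t^2+\epsilon'^2t^2$. Consequently
$$\operatorname{dist}(b_K,Ub^\star)\ge\frac{\sqrt3}2\,t\ge\frac{\sqrt3}2\cdot\frac r{\sqrt2}\,\|\Pi_{V_K}^\perp u\|\ge\frac r4\exp\big(-CK\Delta^{3/2}/\chi\big).\qquad∎$$

## F Proof of Theorem 3

Since $\mathcal G_0(-b)=-\mathcal G_0(b)$, we may assume that no two queries agree up to sign. Run the construction of Section E and fix a rotation for which all queries and the output are typical. The simulated answers differ from the exact subgradients by tangent vectors $h_k$ at $b_k$, with $\|h_k\|\le3\delta a_0$. We add outliers whose subgradient at $b_k$ is exactly $h_k$.

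Consider any tangent vectors $h_k'$ with $\|h_k'\|\le4\delta a_0$. Form the bumps
$$b\mapsto\vartheta(\|b-b_k\|^2/\epsilon^2)\,h_k'^\top b$$
and their reflections under $b\mapsto-b$. For small $\epsilon$ their supports are disjoint. Their sum is smooth and even, has gradient $h_k'$ at $b_k$, and has gradient norm at most $C_1\delta a_0$ for an absolute constant $C_1$.

Apply Lemma 2 to this sum, regarded as independent of $s$, and restrict to $s=0$. Then sample the points $\sqrt{\pi/2}\,w(\Gamma_i)\Gamma_i/M'$ for $i\le M'$. By the uniform law of large numbers, the subgradient fields of such finite sets approximate the spherical gradient of the sum uniformly, to any accuracy.

Let $\mathcal K$ be the set of tuples of subgradients at $b_0,\dots,b_{K-1}$ produced by finite point sets whose subgradient field is bounded by $(C_1+1)\delta a_0$. This set is convex, since point sets can be scaled and joined. We have shown that its closure contains every tuple $(h_k')$ above.

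A convex set in finite dimension contains the interior of its closure, so $(h_k)\in\mathcal K$. Add the corresponding points as outliers. The simulated answers are now exact, so the method follows the same trajectory and satisfies (2). By (11),
$$M\eta_O\le\big(1-\tfrac32\Delta+(C_1+3)\delta\big)a_0,$$
which is at most $(1-\Delta)a$ when $\delta\le\Delta/(2C_1+8)$. The inliers are unchanged, so the data remain $(a,\chi,\Delta)$-regular. ∎
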